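# Testing the heteroskedastic transformation model when the errors have only two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heteroskedastic transformation model requires two moments of the errors, but the limit theory for tests based on its standardized residuals requires four. We study the gap for the characteristic function test of Hušková, Meintanis and Pretorius with a scalar covariate. Without a fourth moment the statistic diverges under the null hypothesis. Nevertheless, resampling that uses each residual exactly once yields an asymptotically uniform p-value for every error law with finite variance, provided the bandwidth is tied to the sample kurtosis. For a conventional bandwidth $n^{-\gamma}$, $1/4<\gamma<1/3$, exactly $2/(1-\gamma)$ moments are needed. With fewer, the probability of rejecting a true model can come arbitrarily close to one. We also prove consistency and show that an infinite fourth moment destroys power against root-$n$ alternatives.

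## 1 Introduction

Transforming the response, in the tradition of Box and Cox (1964), is meant to bring regression data into a simple form. One such form is
$$\mathcal T_{\vartheta_0}(Y)=m(X)+\sigma(X)\varepsilon,\tag{1}$$
where $m$ and $\sigma$ are unknown and $\varepsilon$ is independent of $X$, with mean zero and variance one. Neumeyer et al. (2016) test this model by means of distribution functions. Hušková, Meintanis and Pretorius (2019), henceforth HMP, use characteristic functions (CFs), extending Hlávka et al. (2011). The expansions behind these tests contain $\varepsilon^2-1$, so their Gaussian limits require $E\varepsilon^4<\infty$. HMP report good power against errors with 2.1 degrees of freedom, but their independence test meets such tails only under the alternative. We ask whether it keeps its level when a correct model has tails this heavy.

There is reason for doubt, since the ordinary bootstrap fails for means of heavy-tailed variables (Athreya, 1987), and here the variables are the $\varepsilon_j^2$. However, the algorithm printed in Section 4.2 of HMP differs in one detail from that of Neumeyer et al., to whom it is attributed. It redraws the covariates but uses each residual exactly once. We show that it therefore imitates the law of the statistic *given the errors*, and that this suffices even when the statistic has no limit law.

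The idea of conditioning on heavy-tailed errors goes back to LePage and Podgórski (1996), who permute residuals in linear regression. See Toulis (2019) and Wen et al. (2022) for further linear-model results, and Cavaliere and Georgiev (2020) for bootstraps with random limits. Sen and Sen (2014) justify a bootstrap independence test for residuals from linear models. The new difficulty in (1) is the local variance estimator, through which one large error distorts every residual in its window. Einmahl and Van Keilegom (2008) and Birke et al. (2017) can avoid variances by standardizing with trimmed or quantile functionals, which leads to different tests. For residuals standardized by a nonparametric variance estimator, we know of no earlier validity result below four moments.

Section 2 describes the test and Section 3 states the results. Section 4 allows $\vartheta_0$ to be estimated, and Section 5 concludes. Assumptions and proofs are collected in the Appendix.

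## 2 Null hypothesis, test statistic and resampling

Until Section 4 the transformation is given. Put $Z_j=\mathcal T_{\vartheta_0}(Y_j)$, let $m,\sigma^2$ be its conditional mean and variance, and define $\varepsilon_j$ by (1). The null hypothesis $\mathcal H_0$ is that $\varepsilon$ and $X$ are independent.

With $K_h=K(\cdot/h)/h$ and $\omega_l(x)=K_h(X_l-x)/\sum_kK_h(X_k-x)$, let
$$\hat m(x)=\sum_l\omega_l(x)Z_l,\qquad \hat\sigma^2(x)=\sum_l\omega_l(x)\{Z_l-\hat m(x)\}^2,\qquad \hat\varepsilon_j=\frac{Z_j-\hat m(X_j)}{\hat\sigma(X_j)},$$
where $0/0=0$. The statistic is $\Delta_{n,W}=n\|D_n\|^2$, where
$$D_n(t,s)=\frac1n\sum_je^{it\hat\varepsilon_j+isX_j}-\Big(\frac1n\sum_je^{it\hat\varepsilon_j}\Big)\Big(\frac1n\sum_je^{isX_j}\Big).$$
The norm is that of $L^2(W)$ with $W(t,s)=w_1(t)w_2(s)$. For functions of $t$ alone or $s$ alone it is that of $L^2(w_1)$ or $L^2(w_2)$.

For a nonrandom sequence $a_n\to0$, the resampling scheme is as follows.

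1. Draw $X_1^*,\dots,X_n^*$ with replacement from the covariates.
2. Put $\varepsilon_j^*=\hat\varepsilon_j+a_n\xi_j$, $j=1,\dots,n$, with independent standard normal $\xi_j$.
3. Put $Z_j^*=\hat m(X_j^*)+\hat\sigma(X_j^*)\varepsilon_j^*$.
4. Refit with the same bandwidth and compute $D_n^*$.

The p-value is $\hat p_n=P^*(\|D_n^*\|\ge\|D_n\|)$, where $P^*$ conditions on the data. The test rejects when $\hat p_n\le\alpha$.

## 3 Theoretical results

Assumptions (A.1)–(A.4) of the Appendix are in force throughout. They place no condition on the error law beyond its mean and variance. Define
$$\kappa_n=\frac1n\sum_j\varepsilon_j^4,\qquad r_n=(\kappa_n/n)^{1/2}.$$
Since $\max_j\varepsilon_j^2=o(n)$ almost surely, we always have $r_n\to0$. The relevant bandwidth conditions are
$$h^2/r_n\overset P\to0,\qquad r_n/h\overset P\to0,\qquad \sqrt n\,h/\log n\overset P\to\infty.\tag{2}$$
The first two are the familiar $nh^4\to0$ and $nh^2\to\infty$, with $n$ replaced by $n/\kappa_n$. This suggests the rule
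$$\hat h=\text{the largest number }2^{-k},\ k\in\mathbb Z,\text{ not exceeding }(\hat\kappa_n/n)^{1/3},$$
where $\hat\kappa_n$ is the sample kurtosis of $Z_1,\dots,Z_n$. Call a bandwidth *admissible* if it equals $\hat h$, or if it is nonrandom and satisfies (2).

Let $\varphi$ and $\varphi_X$ be the CFs of $\varepsilon$ and $X$. Define functions of $t$ and $s$, respectively, by
$$\psi(e)=e^{ite}-\varphi(t)-it\varphi(t)e-\tfrac12t\varphi'(t)(e^2-1),\qquad g(x)=e^{isx}-\varphi_X(s).$$

**Theorem 1.** *Under $\mathcal H_0$, for an admissible bandwidth,*
$$\|D_n-L_n\|=o_P(r_n),\qquad L_n=\frac1n\sum_j\psi(\varepsilon_j)g(X_j).$$
*If $E\varepsilon^4=\infty$, then $\Delta_{n,W}\overset P\to\infty$, and more precisely*
$$\frac{\Delta_{n,W}}{\kappa_n}=\tfrac14\|t\varphi'\|^2\|S_n\|^2+o_P(1),\qquad S_n=\frac{\sum_j\varepsilon_j^2g(X_j)}{(\sum_j\varepsilon_j^4)^{1/2}}.\tag{3}$$

Divergence of the statistic thus does not indicate an alternative. The resampling scheme nevertheless calibrates it correctly.

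**Theorem 2.** *Under $\mathcal H_0$, for an admissible bandwidth, $\hat p_n$ converges in distribution to the uniform law on $(0,1)$. In particular, with bandwidth $\hat h$ the rejection probability tends to $\alpha$ for every error law with mean zero and variance one.*

A conventional bandwidth does not have this property.

**Theorem 3.** *Let $X$ be uniform, $m=0$ and $\sigma=1$. Let $h\to0$ be nonrandom with $nh^3/\log n\to\infty$. For all $\alpha,\eta\in(0,1)$ there is a symmetric error law with unit variance and a smooth positive density for which, under $\mathcal H_0$,*
$$\limsup_{n\to\infty}P(\hat p_n\le\alpha)\ge1-\eta.$$
*If $h\asymp n^{-\gamma}$, this law can be chosen with finite moments of all orders below $2/(1-\gamma)$.*

**Corollary.** *Let $h\asymp n^{-\gamma}$ be nonrandom, with $1/4<\gamma<1/3$, and let $q\ge2$. The test has asymptotic level $\alpha$ in every null model with $E|\varepsilon|^q<\infty$ if and only if $q\ge2/(1-\gamma)$.*

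Necessity is Theorem 3. For sufficiency, the Marcinkiewicz–Zygmund law gives $\sum_j\varepsilon_j^4=o(n^{2-2\gamma})$ almost surely, so (2) holds. In particular, three moments always suffice for these bandwidths.

For Student errors with $2<\nu<4$ degrees of freedom, $r_n$ has exact order $n^{2/\nu-1}$ in probability. Condition (2) then reads $1/2-1/\nu<\gamma<1-2/\nu$. At $\nu=2.1$ this is $1/42<\gamma<1/21$, far from customary values.

We turn to alternatives.

**Theorem 4.** *(a) Suppose that $\mathcal H_0$ fails and that $\sup_xE(\varepsilon^21\{|\varepsilon|>M\}\mid X=x)\to0$ as $M\to\infty$. Use $\hat h$, or a nonrandom $h\to0$ with $nh^2\to\infty$. Then $\hat p_n\overset P\to0$.*

*(b) Fix a null model with $E\varepsilon^4=\infty$ and an admissible bandwidth. Let $(X,\varepsilon)$ have density $1+n^{-1/2}\ell(x,e)$ with respect to its null law, where $\ell$ is bounded and $E\ell(X,e)=0$ for every $e$ under that law. Then $\hat p_n$ is still asymptotically uniform.*

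## 4 Estimation of the transformation parameter

Now compute everything, including $\hat h$, from $\mathcal T_{\hat\vartheta}(Y_j)$, and suppose that
$$\max_j\frac{|\mathcal T_{\hat\vartheta}(Y_j)-Z_j|}{1+Z_j^2}=O_P(n^{-1/2}).\tag{4}$$
This holds for any root-$n$ consistent estimator in the family of Yeo and Johnson (2000) when $0\le\vartheta_0\le2$. Indeed, $\mathcal T_\vartheta(y)=\int_0^{\log(1+y)}e^{\vartheta z}dz$ for $y\ge0$, and $\mathcal T_\vartheta(-y)=-\mathcal T_{2-\vartheta}(y)$. Hence the numerator in (4) is at most $|Z_j|(e^{|\hat\vartheta-\vartheta_0||Z_j|}-1)$, while $\max_j|Z_j|=o_P(\sqrt n)$.

**Theorem 5.** *Assume $\mathcal H_0$, $E\varepsilon^4=\infty$ and (4). In the resamples, either hold the parameter at $\hat\vartheta$ or re-estimate it so that the starred version of (4) holds. Then Theorems 1 and 2 remain true.*

## 5 Conclusions

The CF test can be calibrated with just the two moments that define the model, if the bandwidth grows with the observed kurtosis. With conventional bandwidths the sharp requirement lies between $8/3$ and $3$ moments. Correct level does not restore root-$n$ power, which is an argument for robust standardization under very heavy tails.

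The results are asymptotic and concern a scalar covariate. They do not cover drawing residuals with replacement, or an estimated $\vartheta_0$ when the fourth moment is finite. The laws in Theorem 3 have irregular tails, and the size for Student errors outside the range (2) is left open.

## 6 Appendix

### 6.1 Assumptions

- **(A.1)** The pairs $(X_j,Y_j)$ are i.i.d., and $X$ has a positive Lipschitz density $f$ on its support $[0,1]$.
- **(A.2)** $K$ is an even Lipschitz probability density that is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$.
- **(A.3)** $m$ and $\sigma$ are Lipschitz, and $\sigma>0$ on $[0,1]$.
- **(A.4)** $w_1,w_2$ are even, continuous and positive, with $\int(1+t^4)w_1<\infty$ and $\int e^{c|s|}w_2<\infty$ for some $c>0$.

The Epanechnikov kernel satisfies (A.2). The Gaussian and Laplace weights of HMP satisfy (A.4).

### 6.2 Proofs

Below, $C$ denotes nonrandom constants, a bar denotes an average over the sample, and "w.h.p." means with probability tending to one. Let $P_n$ be the empirical law of the covariates, and put
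$$\delta=\{\log n/(nh)\}^{1/2},\qquad \mathcal B=[0,2h]\cup[1-2h,1].$$

Call a sequence of laws $Q$ on $[0,1]$ *regular* if $|Q(I)-P(X\in I)|\le Ch\delta$ for all intervals $I$ of length at most $2h$. The empirical law of $n$ draws from a regular $Q$ is regular w.h.p. This follows from the quantile transformation and Bernstein's inequality on a grid of mesh $1/n$.

For regular $Q$, integration by parts shows that $f_Q(x)=\int K_h(y-x)dQ(y)$ is uniformly within $C\delta$ of $K_h*f(x)$. Thus $f_Q$ is bounded above and away from zero on $[0,1]$, and it equals $f+O(h+\delta)$ on $[h,1-h]$.

We treat the sample and the resample within one *fixed-error setting*. In it the $X_j$ are i.i.d. from $Q$ and $Z_j=\mu(X_j)+\tau(X_j)e_j$. All other quantities are nonrandom, may depend on $n$, and satisfy the following conditions.

- **(C.1)** $h^2=o(r)$, $r=o(h)$, $\sqrt nh/\log n\to\infty$, and $Q$ is regular.
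- **(C.2)** $\bar e=0$, $\overline{e^2}=1$ and $\sum_je_j^4\le Cn^2r^2$.
- **(C.3)** On the support of $Q$, $|\mu|\le C$ and $1/C\le\tau\le C$. For $|x-y|\le h$,
$$d(x,y):=|\mu(x)-\mu(y)|+|\tau(x)-\tau(y)|\le C\{h+b(x)+b(y)\},$$
where $b\ge0$, $\sup b\to0$ and $\int b^2dQ+\int_{\mathcal B}b\,dQ=o(r)$.

Conclusions proved for all such sequences can be applied conditionally when (C.1)–(C.3) hold in probability. To see this, bound the finitely many $o_P(1)$ terms w.h.p. by one nonrandom null sequence.

**Proof of Theorem 1.** First let $h$ be any function of the errors satisfying (2), and condition on the errors. Let $e_j$ be the $\varepsilon_j$ standardized by their sample mean and standard deviation, and absorb these two numbers into $\mu,\tau$. Uniformly in $j$,
$$|e_j-\varepsilon_j|\le o_P(1)(1+|\varepsilon_j|+|\xi_j|),\tag{5}$$
where $\xi_j$ is included for later use. Conditions (C.1)–(C.3) hold with $r=r_n$, $b=0$ and $Q$ the law of $X$. Lemma 1 below therefore gives the expansion with coefficients $\psi_n(e_j)$, formed from the empirical CF $\varphi_n$ of the $e_j$.

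By (5), $\varphi_n\to\varphi$ and $\varphi_n'\to\varphi'$ pointwise in probability, and all four functions are bounded by one. Also $|\psi(e)-\psi(e')|\le C|t|(1+|e|+|e'|)|e-e'|$. Dominated convergence gives, uniformly in $j$,
$$\|\psi_n(e_j)-\psi(\varepsilon_j)\|\le o_P(1)(1+\varepsilon_j^2+\xi_j^2).\tag{6}$$
The $g(X_j)$ are conditionally independent, centred and bounded. Replacing $\psi_n(e_j)$ by $\psi(\varepsilon_j)$ thus causes an error with conditional mean square $o_P(r_n^2)$.

Now consider $\hat h$. We have $Z_j-\bar Z=\sigma(X_j)\varepsilon_j+O(1)$ uniformly, $\hat\kappa_n\ge1$ and $\liminf\kappa_n\ge1$. Hence $1/C\le\hat\kappa_n/\kappa_n\le C$ w.h.p. If $h_0$ is the largest dyadic number not exceeding $r_n^{2/3}$, then w.h.p. $\hat h$ is one of the numbers $2^kh_0$, $|k|\le C$. Each of these is a function of the errors satisfying (2). Since $L_n$ does not involve $h$, a union bound proves the expansion for $\hat h$.

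If $E\varepsilon^4=\infty$, then $\kappa_n\to\infty$. Since $\|\psi(e)+\frac12t\varphi'e^2\|\le C(1+|e|)$,
$$L_n/r_n=-\tfrac12t\varphi'(t)S_n+O_P(1)\kappa_n^{-1/2}.\tag{7}$$
This yields (3). Lemma 2 shows that $\|S_n\|$ is bounded away from zero in probability, so $\Delta_{n,W}$ diverges. ∎

**Lemma 1.** *In the fixed-error setting put $u=(\hat m-\mu)/\tau$ and $v=\hat\sigma^2/\tau^2-1$, with values $u_j,v_j$ at $X_j$.*

*(i) We have $\max_j(|u_j|+|v_j|)=o_P(1)$ and $n^{-1}\sum_j(1+e_j^2)(u_j^2+v_j^2)=o_P(r)$. If $b=0$, then also $n^{-1}\sum_{X_j\in\mathcal B}(|u_j|+|v_j|)=o_P(r)$.*

*(ii) Let $\psi_n$ be $\psi$ with $\varphi_n$ in place of $\varphi$, and let $g_Q(x)=e^{isx}-\int e^{isy}dQ(y)$. Then*
$$\Big\|D_n-\frac1n\sum_j\psi_n(e_j)g_Q(X_j)\Big\|=o_P(r).$$

*Proof.* The conditions imply $n^{-1/2}\le Cr$, $\max_je_j^2\le Cnr$ and $h+\delta=o(\sqrt r)$. They also imply
$$\iint K_h(y-x)d^2\,dQ\,dQ+\iint_{\mathcal B\times\mathcal B}K_h(y-x)d\,dQ\,dQ=o(r).\tag{8}$$

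Write
$$k(x,y)=\frac{K_h(y-x)}{f_Q(x)},\qquad \lambda(x,y)=\frac{\mu(y)-\mu(x)}{\tau(x)},\qquad \rho(x,y)=\frac{\tau(y)}{\tau(x)}.$$
With $k,\lambda,\rho$ evaluated at $(x,X_l)$, set
$$U(x)=\frac1n\sum_lk\{\rho e_l+\lambda\},\qquad V(x)=\frac1n\sum_lk\{\rho^2(e_l^2-1)+2\lambda\rho e_l+(\rho^2-1+\lambda^2)\}.$$
By regularity, uniformly and w.h.p.,
$$u=\{1+O(\delta)\}U,\qquad v=\{1+O(\delta)\}V-u^2.\tag{9}$$

Together, $U$ and $V$ consist of five terms of the form
$$R(x)=\frac1n\sum_l\beta_lk(x,X_l)\chi(x,X_l),\qquad |\beta_l|\le1+e_l^2.$$
In each, $\chi$ tends to a constant $\chi_0\in\{0,1\}$ uniformly on $|x-y|\le h$. Three terms have $\bar\beta=0$. The other two, the *bias terms*, have $\beta_l=1$, $\chi_0=0$ and $|\chi|\le Cd$.

*Part (i).* For $|\beta_l|\le1+e_l^2$ and $x\in\mathbb R$, let $G(x)=n^{-1}\sum_l\beta_l\{K_h(X_l-x)-f_Q(x)\}$. Independence gives $E\int G^2\le Cr^2/h$ and $E\int G'^2\le Cr^2/h^3$. From $\sup G^2\le2\int|GG'|$ we get $E\sup G^2\le Cr^2/h^2\to0$. In particular,
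$$\sup_x\frac1n\sum_l(1+e_l^2)K_h(X_l-x)\le C\quad\text{w.h.p.}\tag{10}$$
Hence $R=\chi_0G/f_Q+o_P(1)=o_P(1)$ uniformly, which proves the first assertion.

Separating conditional mean and variance gives
$$E\{R(X_j)^2\mid X_j=x\}\le C\Big\{\int k(x,y)d^2(x,y)dQ(y)+\frac{r^2}h+\frac{\beta_j^2}{n^2h^2}\Big\}.$$
By (8), the mean of $n^{-1}\sum_j(1+e_j^2)R(X_j)^2$ is at most $o(r)+Cr^2/h+Cr^3/h^2=o(r)$. If $b=0$, the mean of $n^{-1}\sum_{X_j\in\mathcal B}|R(X_j)|$ is at most $Ch\{h+rh^{-1/2}+(nh)^{-1}\}=o(r)$. Now apply (9).

*Part (ii).* We have the identity
$$D_n=\frac1n\sum_j(e^{it\hat\varepsilon_j}-\varphi_n)g_Q(X_j)-\Big\{\frac1n\sum_j(e^{it\hat\varepsilon_j}-e^{ite_j})\Big\}\Big\{\frac1n\sum_jg_Q(X_j)\Big\}.$$
Here $\hat\varepsilon_j=(e_j-u_j)/\sqrt{1+v_j}$, so by (i) the last product has norm $o_P(n^{-1/2})$. By Taylor's formula, w.h.p.,
$$e^{it\hat\varepsilon_j}=e^{ite_j}\big(1-itu_j-\tfrac12ite_jv_j\big)+O\{(1+t^2)(1+e_j^2)(u_j^2+v_j^2)\}.$$
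The remainders contribute $o_P(r)$. So does replacing $u_j,v_j$ by $U(X_j),V(X_j)$, by (9), the Cauchy–Schwarz inequality and $\delta=o(\sqrt r)$.

It remains to evaluate sums
$$\Xi=\frac1{n^2}\sum_{j,l}\alpha_j\beta_lH(X_j,X_l),\qquad H(x,y)=g_Q(x)k(x,y)\chi(x,y),$$
where $\alpha_j=e^{ite_j}$ or $ie_je^{ite_j}$. In both cases $\sum_j|\alpha_j|^2=n$. Let $H_1(x)$ and $H_2(y)$ be the $Q$-integrals of $H$ over the other variable, and let $H_0$ be the double integral. Hoeffding's decomposition reads
$$\Xi=\bar\alpha\bar\beta H_0+\frac{\bar\beta}n\sum_j\alpha_j\{H_1(X_j)-H_0\}+\frac{\bar\alpha}n\sum_l\beta_l\{H_2(X_l)-H_0\}+\Xi_0.\tag{11}$$
We bound the four terms in root mean square, starting from the last.

The kernel of $\Xi_0$ is centred in each variable and bounded by $C/h$. Its off-diagonal summands are orthogonal unless they involve the same pair of indices. Using Cauchy–Schwarz for the diagonal, we obtain the bound
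$$\frac C{n^2h}\Big(\sum_j|\alpha_j|^2\sum_l\beta_l^2\Big)^{1/2}\le\frac{Cr}{\sqrt nh}=o(r).$$

The function $H_2$ is bounded, and outside $\mathcal B$ it equals $\chi_0g_Q+(1+|s|)o(1)$. As $Q(\mathcal B)\to0$, the third term equals $\chi_0\bar\alpha n^{-1}\sum_l\beta_lg_Q(X_l)$ up to $(1+|s|)o(r)$.

The first two terms of (11) occur only for the bias terms. For these $\sup|H_1|\to0$, so the second term is $o(n^{-1/2})$.

In $H_0$, the contribution of $\lambda^2$ is $o(r)$ by (8). For $\lambda$ and $\rho^2-1$ take, respectively, $(\zeta,\phi)=(g_Q/(\tau f_Q),\mu)$ and $(g_Q/(\tau^2f_Q),\tau^2)$. By symmetry of $K$, the contribution equals
$$-\frac12\iint K_h(y-x)\{\zeta(y)-\zeta(x)\}\{\phi(y)-\phi(x)\}\,dQ\,dQ.$$
The increment of $\phi$ is at most $Cd$. That of $\zeta$ is bounded, and is at most $C(1+|s|)(h+\delta+d)$ unless both points lie in $\mathcal B$. By (8), $H_0=(1+|s|)o(r)$.

All these bounds are uniform in $t$, so (A.4) allows us to integrate them. The two terms with $\chi_0=1$ produce $-it\varphi_ne_l$ and $-\frac12t\varphi_n'(e_l^2-1)$, as required. ∎

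**Lemma 2.** *As $\eta\to0$,*
$$\sup P\Big(\Big|\,\big\|\textstyle\sum_jc_jg(X_j)\big\|-x\Big|\le\eta\Big)\to0,$$
*where the supremum is over real $x$ and finite sequences $c_j\ge0$ with $\sum_jc_j^2=1$.*

*Proof.* Sums with $\sum_jc_j^2\le1$ form a tight family in $L^2(w_2)$, because their covariance operators are dominated by that of $g(X)$. It therefore suffices to show that any sequence of sums with $\sum_jc_j^2=1$ has a subsequence whose norms have an atomless weak limit.

Let $c_1$ be the largest coefficient and pass to a subsequence with $c_1\to c$. If $c=0$, Lindeberg's theorem gives a nonzero Gaussian limit, whose norm is atomless.

If $c>0$, a further subsequence converges to $cg(X_1)+S$, with $S$ independent of $X_1$ and $S(-s)=\overline{S(s)}$. Since $E|g(X)|^2\le s^2$, lower semicontinuity gives $\int|S|^2s^{-2}w_2<\infty$ almost surely. This integral is infinite for $c\varphi_X$, so $z=S-c\varphi_X$ is almost surely nonzero. Given $S$, the squared norm is a constant plus $2c\Phi(X_1)$, where
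$$\Phi(x)=\int e^{isx}\overline{z(s)}w_2(s)\,ds.$$
By (A.4), $\Phi$ is real and analytic. It vanishes at infinity and is not identically zero. Its level sets in $[0,1]$ are therefore finite, and the limit is atomless. ∎

**Proof of Theorem 2.** Again start with a bandwidth that is a function of the errors. Condition on the data and the $\xi_j$. Let $e_j$ be the standardized $\varepsilon_j^*$, and let $\hat s$ be their standard deviation before standardizing. The resample is in the fixed-error setting with
$$Q=P_n,\qquad \mu=\hat m+\overline{\varepsilon^*}\hat\sigma,\qquad \tau=\hat s\hat\sigma,\qquad r=r_n.$$
Lemma 1(i), applied to the original sample, gives (5), and hence (C.2). It also gives (C.3) with $b(X_j)=|u_j|+|v_j|$. Lemma 1(ii) and (6) now yield
$$D_n^*=\frac1n\sum_j\psi(\varepsilon_j)g_{P_n}(X_j^*)+o_P(r_n).$$

Generate $X_j^*$ and $X_j'$ by applying the empirical and the true quantile function to the same uniform variable. The $X_j'$ are then copies of $X$ independent of the data. Given the data, the differences $g_{P_n}(X_j^*)-g(X_j')$ are independent, centred and uniformly $o(1)$ in norm. Hence
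$$D_n^*=L_n'+o_P(r_n),\qquad L_n'=\frac1n\sum_j\psi(\varepsilon_j)g(X_j').$$
The union bound used for Theorem 1 extends this to $\hat h$. Given the errors, $L_n$ and $L_n'$ are independent and identically distributed.

We claim that
$$\lim_{\eta\to0}\limsup_nP\big(\big|\|L_n\|-\|L_n'\|\big|\le\eta r_n\big)=0.\tag{12}$$
If $E\varepsilon^4=\infty$, this follows from (7) and Lemma 2. Otherwise $\sqrt n(L_n,L_n')$ converges to a pair of independent Gaussian elements, and we need only check that they are nonzero.

Suppose that $\psi(\varepsilon)=0$ almost surely. Then $t\mapsto e^{it\varepsilon}$ lies in the span of $\varphi,t\varphi,t\varphi'$, so $\varepsilon$ takes at most three values. Linear independence of the functions $e^{ite}$ and $te^{ite}$ then forces $e^{it\varepsilon}=\varphi(t)$. This contradicts unit variance and proves (12).

Let $p_n^0=P^*(\|L_n'\|\ge\|L_n\|)$. The two expansions and (12) give $E|\hat p_n-p_n^0|\to0$. By the randomized probability integral transform given the errors, $p_n^0$ differs from a uniform variable by at most $P^*(\|L_n'\|=\|L_n\|)$. This tends to zero in mean by (12). ∎

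**Proof of Theorem 3.** For a CF $\varphi$ and $\theta>0$, put $\theta'=\theta/(1+\theta K(0))$ and
$$I[\rho](t)=\int\{\varphi(t\sqrt{\rho(y)})-\varphi(t)\}\,dy,$$
$$A_1=I\Big[\frac1{1+\theta K}\Big],\qquad A_2=I\Big[\frac{1+\theta K}{1+\theta K*K}\Big],\qquad A_3=I\Big[\frac1{1+\theta'K}\Big].$$
By Lemma 3 below, $A_1$ is the effect of one large error on $D_n$. Its effect on $D_n^*$ has two parts: $A_2$ comes from the bump it leaves in $\hat\sigma$, and $A_3$ from its relocated residual.

Let $\eta'=\alpha\eta/4$, and let $J$ be Poisson with a mean $\lambda$ such that $e^{-\lambda}\le\eta'$. Put $S=\sum_{i\le J}g(X_i)$ and $S'=\sum_{i\le J}g(X_i')$. By Lemma 2 there is $c>0$ with
$$P(J\ge1,\ \|S\|\le c\|S'\|)\le\eta'.$$
Call a symmetric law *good* if its standardized CF satisfies $\|A_3\|<c(\|A_1\|-\|A_2\|)$. By dominated convergence, this property is open under weak convergence together with convergence of variances.

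To find a good law, take $(1-1/\theta)\delta_0+\theta^{-1}N(0,\theta)$. As $\theta\to\infty$, boundedly and for each $t\ne0$,
$$\theta A_1\to2\int_0^1e^{-t^2/\{2K(y)\}}dy,\qquad \theta A_2\to2\int_0^1e^{-t^2/\{2(K*K)(1+y)\}}dy,\qquad \theta A_3\to0.$$
For $0<y<1$,
$$(K*K)(1+y)=\int_y^1K(z)K(1+y-z)\,dz\le K(y)/2.$$
The second limit is thus strictly below the first, and the law is good for large $\theta$. Fix such a $\theta$ and replace $\delta_0$ by a narrow normal law. This gives a good finite normal mixture $F_0$.

Given a good finite normal mixture $F_{k-1}$, let $x_n^2=\theta nh\operatorname{Var}(F_{k-1})$ and consider
$$F_{k,n}=\Big(1-\frac\lambda n\Big)F_{k-1}+\frac\lambda{2n}\{N(x_n,1)+N(-x_n,1)\}.$$
In a sample of size $n$, the number of draws from the new components converges in law to $J$. The test is scale invariant, so Lemma 3 gives, under $F_{k,n}$,
$$\limsup_nE\hat p_n\le e^{-\lambda}+P\big(J\ge1,\ \|A_2\|\|S\|+\|A_3\|\|S'\|\ge\|A_1\|\|S\|\big)\le2\eta'.$$

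Since $h\to0$, $F_{k,n}\to F_{k-1}$ in total variation and in variance. We may therefore choose $n_k\ge(1+\lambda/\eta')n_{k-1}$ such that $F_k=F_{k,n_k}$ is good, has variance within $2^{-k}$ of that of $F_{k-1}$, and gives $E\hat p_{n_k}\le3\eta'$.

The $F_k$ converge to a symmetric normal mixture $F$ with finite variance. Its component variances are bounded below, so its density is smooth and positive. Samples of size $n_k$ from $F$ and $F_k$ differ in total variation by at most $n_k\sum_{l>k}\lambda/n_l\le\eta'$. Thus $E\hat p_{n_k}\le\alpha\eta$ under $F$. Rescaling $F$ and applying Markov's inequality proves the first claim.

If $h\asymp n^{-\gamma}$, stage $k$ adds $O(n_k^{(1-\gamma)q/2-1})$ to the $q$th absolute moment. This is summable for $q<2/(1-\gamma)$. ∎

**Lemma 3.** *In the design of Theorem 3, fix $J\ge1$. Let $\varepsilon_i^2/(nh)\overset P\to\theta$ for $i\le J$. Let the remaining errors be i.i.d. from a standardized finite normal mixture with CF $\varphi$, and let all errors be independent of the covariates. Then, in $L^2(W)$,*
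$$\frac{D_n}h=A_1\sum_{i\le J}g(X_i)+o_P(1),\qquad \frac{D_n^*}h=A_2\sum_{i\le J}g(X_i)+A_3\sum_{i\le J}g(X_i^*)+o_P(1).$$

*Proof.* Here $\delta=o(h)$. W.h.p. the points $X_i,X_i^*$, $i\le J$, are more than $6h$ from each other and from the boundary. Call their $2h$-neighbourhoods *windows*.

W.h.p. the errors with $l>J$ have a bounded empirical fourth moment and squares at most $C\log n$. Given the errors, apply Bernstein's inequality on a grid of mesh $n^{-2}$. It shows that the sums $n^{-1}\sum_{l>J}K_h(X_l-x)Z_l^k$, $k=0,1,2$, are uniformly within $O_P(\delta)$ of their means.

Restoring the $J$ large errors gives $\hat m=O_P(\delta)$ and $\hat\sigma^2\approx\varsigma^2$, where
$$\varsigma^2(x)=1+\theta\sum_{i\le J}K\Big(\frac{x-X_i}h\Big).$$
Here $\approx$ denotes a uniform error of $O_P(\delta)$ outside the windows and $o_P(1)$ inside them. The windows have total length $O(h)$, so
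$$\frac1n\sum_{j>J}|\hat\varepsilon_j-\varepsilon_j/\varsigma(X_j)|=o_P(h).$$
Conditioning on $X_1,\dots,X_J$ and using $n^{-1/2}=o(h)$, we get
$$D_n=\int_0^1\{\varphi(t/\varsigma(x))-\varphi(t)\}g(x)\,dx+o_P(h).$$
Substituting $x=X_i+hy$ proves the first formula.

In the resample, $(Z_i^*)^2/(nh)\overset P\to\theta'$ for $i\le J$. The $\varepsilon_j^*$ with $j>J$ obey the same moment and maximum bounds as before, and their mean and variance tend to $0$ and $1$. Let $e_j$ be their standardized versions. The empirical CF $\varphi_n$ of the $e_j$ converges to $\varphi$ locally uniformly in probability.

Apply the same Bernstein bound given the data and the $\xi_j$. Outside the windows, $\hat m^*$ and $\hat\sigma^*$ are within $O_P(\delta)$ of the mean and standard deviation just removed. Inside them, regularity of $P_n$ gives $\hat m^*=o_P(1)$ and $\hat\sigma^{*2}=\varsigma_*^2+o_P(1)$, where
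$$\varsigma_*^2(x)=1+\theta\sum_{i\le J}(K*K)\Big(\frac{x-X_i}h\Big)+\theta'\sum_{i\le J}K\Big(\frac{x-X_i^*}h\Big).$$
Thus the refitted residuals with $j>J$ equal $e_j(\varsigma/\varsigma_*)(X_j^*)$ up to a mean absolute error $o_P(h)$. Averaging over these $X_j^*$ gives
$$D_n^*=\int\{\varphi_n(t\varsigma/\varsigma_*)-\varphi_n(t)\}g_{P_n}\,dP_n+o_P(h).$$
The integrand vanishes outside the windows and has variation $O\{(1+|t|)(1+|s|)\}$. We may therefore replace $\varphi_n,g_{P_n},dP_n$ by $\varphi,g,dx$ at cost $o_P(h)$. Changing variables in each window proves the second formula. ∎

**Proof of Theorem 4.** (a) For independent pairs $(X_l,\beta_l)$ with bounded $\beta_l$, the centred average of $\beta_l1\{X_l\le y\}$ is $O_P(n^{-1/2})$ uniformly in $y$, by symmetrization and Doob's inequality. Integrating by parts, kernel averages of the $\beta_l$ are within $O_P(n^{-1/2})/h$ of their means, uniformly in $x$ and $h$. This bound tends to zero for the stated bandwidths, since $n^{-1/3}/2\le\hat h\to0$. In particular, $\max_l\sum_j\omega_l(X_j)\le C$ w.h.p.

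Let $Z^M$ be $Z$ Winsorized at $\pm M$, with corresponding estimators $\hat m_M,\hat\sigma_M$. These are uniformly within $\eta_M+o_P(1)$ of $m,\sigma$, where $\eta_M\to0$ as $M\to\infty$. Moreover $\hat\sigma\ge\hat\sigma_M$, and
$$|\hat m-\hat m_M|^2+|\hat\sigma-\hat\sigma_M|^2\le\sum_l\omega_l(Z_l-Z_l^M)^2.$$
Average this over the design points and let $M\to\infty$. It follows that $\hat m,\hat\sigma$ are consistent in $L^2(P_n)$, with $\hat\sigma\ge1/C$ w.h.p. Therefore
$$|\hat\varepsilon_j-\varepsilon_j|\le C|\hat m-m|(X_j)+C|\varepsilon_j|\min\{1,|\hat\sigma-\sigma|(X_j)\}$$
has empirical mean square $o_P(1)$. So $\|D_n\|$ converges to its population value, which is positive.

It also follows that $Z_j^*-m(X_j^*)-\sigma(X_j^*)\varepsilon_j$ has empirical mean square $o_P(1)$. Repeat the comparison given the data, now with the bounded responses $m(X_j^*)+\sigma(X_j^*)\varepsilon_j^M$. It shows that $\hat m^*,\hat\sigma^*$ are consistent in empirical mean square. Thus $n^{-1}\sum_j\min(1,|\hat\varepsilon_j^*-\varepsilon_j|)=o_P(1)$. Since the $X_j^*$ are i.i.d. given the data, $\|D_n^*\|\overset P\to0$, and hence $\hat p_n\overset P\to0$.

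(b) Let $\bar G_n$ be the null survival function of $\|S_n\|$ given the errors. By (7) and the proof of Theorem 2, $\hat p_n-\bar G_n(\|S_n\|)\overset P\to0$ under the null. By contiguity, the same holds under the alternative.

Under the alternative the errors keep their law. Given the errors, couple each $X_j$ independently with a variable $X_j^0$ of density $f$, so that $P(X_j\ne X_j^0)\le Cn^{-1/2}$. The resulting sum $S_n^0$ satisfies
$$E(\|S_n-S_n^0\|\mid\text{errors})\le C\,\overline{\varepsilon^2}/\sqrt{\kappa_n}\to0.$$
By Lemma 2 the $\bar G_n$ are uniformly equicontinuous, and $\bar G_n(\|S_n^0\|)$ is exactly uniform. ∎

**Proof of Theorem 5.** In either application of Lemma 1, estimation perturbs the responses by at most $O_P(n^{-1/2})(1+e_j^2)$. This is uniformly $o_P(1)(1+|e_j|)$, because $\max_je_j^2\le Cnr_n$. In particular the order of $\hat\kappa_n$ is unchanged.

Put $\Lambda(x)=n^{-1/2}\sum_l\omega_l(x)(1+|e_l|^3)$. By (10), $\sup\Lambda=o_P(1)$. Expanding the local first and second moments shows that $u$ and $v$ change by $O_P(1)\Lambda$. The $j$th residual changes by
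$$O_P(1)\{n^{-1/2}(1+e_j^2)+(1+|e_j|)\Lambda(X_j)\}.$$
Interchanging sums and using (10) again gives, w.h.p.,
$$\frac1n\sum_j(1+e_j^2)\Lambda(X_j)\le Cn^{-1/2}\big(1+\overline{|e|^3}\big).$$

For every $M$,
$$\overline{|\varepsilon|^3}\le M^3+\sqrt{\kappa_n}\,\big(\overline{\varepsilon^21\{|\varepsilon|>M\}}\big)^{1/2}.$$
Since $\kappa_n\to\infty$, this and (5) show that the preceding bound is $o_P(r_n)$. So Lemma 1(i) and (5) survive the perturbation. The residuals change by $o_P(r_n)$ in mean absolute value, and therefore $D_n$ and $D_n^*$ change by $o_P(r_n)$ in norm. The proofs of Theorems 1 and 2 now apply as before. ∎
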